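# Manifolds with Rough Boundaries and Minimax Estimation of Neumann Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a Neumann eigenvalue of a manifold with non-smooth boundary, of dimension $d\ge2$, can be learned from $n$ random points. On a Lipschitz domain of an unknown smooth closed submanifold, sampled with an unknown Lipschitz density bounded away from zero, a Gaussian graph Laplacian renormalized at several scales has error $O(n^{-1/d+\varepsilon})$. No estimator has worst-case error $O(n^{-1/d-\varepsilon})$, even on flat, uniformly sampled domains. We then consider boundaries that are $\beta$-Hölder graphs over a known smooth hypersurface, and a simple eigenvalue satisfying a nondegeneracy condition. For $\beta<1$, which allows cusps, the minimax rate is exactly $(\log n/n)^{\beta/(\beta+d-1)}$. One eigenvalue is thus as hard to estimate as the entire boundary in the uniform norm. In the same model, it is strictly easier for every $\beta>1$.

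## 1. From Data Clouds to Spectra

Spectral methods start from independent points $X_1,\dots,X_n$ with density $p$ on a $d$-dimensional manifold $M\subset\mathbb R^D$. They use the eigenvalues of a matrix in place of the Neumann eigenvalues $0=\lambda_0(M)<\lambda_1(M)\le\cdots$, the min–max values of $\int_M|\nabla v|^2/\int_Mv^2$ on $H^1(M)$.

Write $K_s(x,y):=(\pi s^2)^{-d/2}e^{-|x-y|^2/s^2}$. Given positive weights $w_i$, the **weighted graph Laplacian** is

$$L^w_{n,t}f(X_i):=\frac4t\sum_{l=1}^n w_l\,K_{\sqrt t}(X_i,X_l)\big(f(X_i)-f(X_l)\big).$$

It is self-adjoint in $L^2(\mu)$, where $\mu:=\sum_iw_i\delta_{X_i}$. For $w_i=1/n$ it is a multiple of the operator whose pointwise asymptotics on *manifolds with kinks* were found by Pal and Tewodrose (2025a). Their longer paper (2025b) raises the question of spectral convergence on these spaces. We ask for the best possible rate, among graph Laplacians and among all estimators.

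We use the following **multiscale weights**. Fix an integer $J$ with $\varepsilon_J:=4(J+1)2^{-J}<1/d$, and set

$$R:=n^{4/2^J},\qquad s_l:=R^{l+1}n^{-1/d}\quad(0\le l\le J),\qquad t:=s_J^2.$$

Start from $w_i=1/n$. For $l=0,\dots,J-1$ in turn, apply $2^J$ times the simultaneous update

$$w_i\ \longleftarrow\ \frac{w_i}{\sum_{i'}K_{s_l}(X_i,X_{i'})\,w_{i'}}.\tag{1}$$

Only the dimension and the pairwise Euclidean distances enter this construction.

## 2. From Kinks to Cusps

Throughout, $d\ge2$, $m:=d-1$, and an index $j\ge1$ is fixed. The manifold $M$ is a connected open subset of a closed $C^\infty$ submanifold $\Sigma\subset\mathbb R^D$ of dimension $d$. Bounded domains of $\mathbb R^d$ are a special case.

**Lipschitz borders.** We call $M$ *Lipschitz* if near each border point it is, in a smooth chart, the epigraph of a Lipschitz function. This covers corners and the Lipschitz, continuously directionally differentiable (LCDD) kinks of Pal and Tewodrose. We write $M(r):=\{x\in M:\operatorname{dist}(x,\partial M)>r\}$.

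**The collar model.** Fix a smooth domain $M_0\subset\Sigma$ with boundary $\Gamma\ne\emptyset$. Near $\Gamma$, use coordinates $(x,z)\in\Gamma\times\mathbb R$ along the normal geodesics, normalized so that $M_0=\{z<0\}$ and $d\mathrm{vol}=dx\,dz$. For a small continuous function $\gamma$ on $\Gamma$, let $M_\gamma$ be obtained by replacing $\{z<0\}$ with $\{z<\gamma(x)\}$. Put $\Lambda(\gamma):=\lambda_j(M_\gamma)$. In this model we always assume:

**(A)** *The eigenvalue $\lambda:=\lambda_j(M_0)$ is simple, and its normalized eigenfunction $u$ is not locally constant on $\Gamma$.*

For every $d$ and $j$, a flat example is the box $(0,j+1)\times(0,1)^{d-1}$ with slightly rounded edges.

Fix any $a'>0$ and a small $a>0$. By Lemma 4.1 below, we may assume that $\Lambda(\gamma)$ is simple whenever $\|\gamma\|_\infty\le2a$. Set

$$\mathcal B_\beta:=\{\gamma:\|\gamma\|_\infty\le a,\ \|\gamma\|_{C^\beta}\le a'\},\qquad \mathcal R_n(\beta):=\inf_{\hat\lambda}\sup_{\gamma\in\mathcal B_\beta}\mathbb E_\gamma|\hat\lambda-\Lambda(\gamma)|.$$

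For integer $\beta$ the norm is that of $C^{\beta-1,1}$. The sample is uniform on $M_\gamma$, and the estimator may use $\Sigma$, $M_0$ and $\mathcal B_\beta$. The class $\mathcal B_1$ allows kinks, and $\mathcal B_\beta$ with $\beta<1$ allows cusps.

## 3. Main Results

The first two theorems identify the optimal exponent for Lipschitz borders. The other two treat rougher and smoother borders.

**Theorem 3.1 (Lipschitz borders: the graph Laplacian).** *Let $M$ be Lipschitz, and let $p$ be Lipschitz and bounded away from zero on $M$. With the multiscale weights, for large $n$ and with probability at least $1-n^{-3}$,*

$$|\lambda_j(L^w_{n,t})-\lambda_j(M)|\le C\sqrt t\,\log n=C\,n^{-1/d+\varepsilon_J}\log n.$$

*The constant and the threshold for $n$ depend only on $j$, $J$, $\Sigma$, the charts and Lipschitz constants describing $M$, and the bounds on $p$.*

**Theorem 3.2 (Lipschitz borders: no method has a better exponent).** *Assume (A). For every $\varepsilon>0$ and all large $n$,*

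$$\inf_{\hat\lambda}\ \sup_{\gamma\in\mathcal B_1\cap C^\infty}\mathbb P_\gamma\big(|\hat\lambda-\Lambda(\gamma)|\ge n^{-1/d-\varepsilon}\big)\ge\frac15.$$

*Moreover, for every sequence of estimators there is one continuously differentiable $\gamma\in\mathcal B_1$ such that $\limsup_n n^{1/d+\varepsilon}\,\mathbb E_\gamma|\hat\lambda_n-\Lambda(\gamma)|=\infty$ for all $\varepsilon>0$.*

**Theorem 3.3 (Hölder borders: the exact rate).** *Assume (A). For $0<\beta<1$,*

$$\mathcal R_n(\beta)\asymp\Big(\frac{\log n}{n}\Big)^{\beta/(\beta+d-1)}.$$

*The lower bound already holds for those $\gamma\in\mathcal B_\beta$ that are supported in one chart and piecewise affine there.*

**Theorem 3.4 (Lipschitz regularity is the threshold).** *Assume (A). For $\beta>1$ we have $\mathcal R_n(\beta)\le n^{-r(\beta)+o(1)}$, where*

$$r(\beta):=\min_{k\in\mathbb N,\,k\ge1}\frac{(1+k(\beta-1))\,\alpha_k}{\beta+m}>\frac\beta{\beta+m},\qquad \alpha_k:=\frac{k(2\beta+m)}{k(2\beta+m)-m}.$$

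*There are $c,C>0$, depending only on $d$, such that for each $\beta>1$ close enough to $1$ and all large $n$,*

$$n^{-1/d-C\sqrt{\beta-1}}\le\mathcal R_n(\beta)\le n^{-1/d-c\sqrt{\beta-1}}.$$

Since $\varepsilon_J\to0$, the renormalized graph Laplacian is minimax optimal on Lipschitz manifolds, up to an arbitrarily small loss in the exponent. No change of kernel, bandwidth or boundary correction can improve that exponent. All the domains in the lower bounds have LCDD borders.

For comparison, $(\log n/n)^{\beta/(\beta+m)}$ is the classical rate for recovering $\gamma$ in the uniform norm, while the volume can be estimated faster than $n^{-1/2}$ (Korostelev and Tsybakov, 1993; Gayraud, 1997). An eigenvalue is therefore polynomially easier to estimate than the border if and only if $\beta>1$.

## 4. Proofs

Constants $c,C$ do not depend on $n$, which is assumed large. Integrals with no measure indicated are taken with respect to Riemannian volume.

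### 4.1 Boundary layers and indistinguishable priors

**Lemma 4.1.** *For Lipschitz $M$, continuous $\gamma$ and small $r>0$,*

$$\int_{M\setminus M(r)}v^2\le Cr\|v\|^2_{H^1(M)},\qquad \int_{M_\gamma\setminus M_{\gamma-r}}v^2\le Cr\|v\|^2_{H^1(M_\gamma)}.\tag{2}$$

*Moreover, $|\lambda_i(M_\gamma)-\lambda_i(M_{\gamma'})|\le C_i\|\gamma-\gamma'\|_\infty$. The constants are uniform over continuous $\gamma,\gamma'$ with small supremum norm.*

**Proof** Both inequalities in (2) follow from the embedding $H^1\subset L^\infty$ on vertical segments of fixed length.

The eigenvalues $\lambda_i(M_\gamma)$ are bounded by the Dirichlet eigenvalues of a fixed interior ball. With $r=\|\gamma-\gamma'\|_\infty$ we have $M_{\gamma-2r}\subset M_{\gamma'-r}\subset M_\gamma$. Restricting trial functions and using (2) gives $\lambda_i(M_{\gamma'-r})\le\lambda_i(M_\gamma)+Cr$ for small $r$. For a fixed cutoff $\chi$, the map $(x,z)\mapsto(x,z-r\chi(z))$ is $(1+Cr)$-bi-Lipschitz from $M_{\gamma'}$ onto $M_{\gamma'-r}$. Hence $\lambda_i(M_{\gamma'})\le\lambda_i(M_\gamma)+Cr$, and we conclude by symmetry. ■

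For the lower bounds, consider a Poisson process on $M_\gamma$ of intensity $\nu:=2n/\mathrm{vol}(M_{-a})$. With probability tending to one it has at least $n$ points, and $n$ of them chosen at random form a uniform sample.

A *block* consists of $q$ disjoint regions of a base domain and a vector $\omega\in\{0,1\}^q$. Region $i$ is left intact if $\omega_i=0$. If $\omega_i=1$, a possibly random part of it is removed, independently for different $i$. Let $1+\zeta_i$ be the likelihood ratio of the process in region $i$ for $\omega_i=1$ against $\omega_i=0$. When a fixed set of volume $\rho/\nu$ is removed,

$$\zeta_i=e^\rho\mathbf 1_{\{\text{the set contains no point}\}}-1,\qquad \mathbb E_{\omega_i=0}\,\zeta_i^2=e^\rho-1.\tag{3}$$

**Lemma 4.2.** *Take $B$ disjoint blocks with $\mathbb E_{\omega_i=0}\zeta_i^2\le\kappa\le1$. Define priors $\Pi_0,\Pi_1$ on $\gamma$ by treating the blocks independently, with $\omega$ drawn from $\pi_0$ or $\pi_1$ respectively. Suppose that:*

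1. *$\pi_0$ and $\pi_1$ give the same expectation to $\prod_{i\in S}\omega_i$ whenever $|S|<k$, and $B2^q\kappa^{k/2}\to0$;*
2. *$\Pi_0(\Lambda\ge\lambda_*+\Delta)\ge\frac34$ and $\Pi_1(\Lambda\le\lambda_*-\Delta)\ge\frac34$, for some $\lambda_*$ and $\Delta>0$ depending on $n$.*

*Then every estimator errs by at least $\Delta$ with probability at least $1/5$, for some $\gamma$ in the support of a prior.*

**Proof** In one block the mixture has likelihood ratio $\sum_S\mathbb E[\prod_{i\in S}\omega_i]\prod_{i\in S}\zeta_i$. The terms with $|S|<k$ agree, and each remaining product has $L^1$ norm at most $\kappa^{k/2}$. The total variation distance between the two mixtures of Poisson processes thus tends to zero. Consequently $\mathbb P_0(\hat\lambda\le\lambda_*)+\mathbb P_1(\hat\lambda>\lambda_*)\ge1-o(1)$. Each summand is at most $\frac14+\sup_\gamma\mathbb P_\gamma(|\hat\lambda-\Lambda|\ge\Delta)+o(1)$. ■

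### 4.2 Convergence of the graph Laplacian

We prove Theorem 3.1. Put $s:=\sqrt t$ and $b:=s\log n$. A *layer* is a set $M\setminus M(Cb)$. We write $K_r\mu$ and $K_rf$ for the integrals of $K_r(x,\cdot)$ against $\mu$ and $f\,d\mathrm{vol}$. The quadratic form of $L^w_{n,t}$ is

$$\mathcal E(f)=\frac2{s^2}\iint K_s(x,y)(f(x)-f(y))^2\,d\mu(x)\,d\mu(y).$$

**Step 1: the sampling event.** Partition $\Sigma$ into cells of diameter at most $R^{-1/2}s_0$ and volume at least $c(R^{-1/2}s_0)^d\ge cR/n$. By Chernoff's inequality and a union bound, the following hold with probability at least $1-n^{-3}$:

- each cell inside $M$ has empirical mass within a factor $1\pm R^{-1/4}$ of its probability;
- each ball with centre in $M$ and radius $r\in[s_0,1]$ has empirical mass $\asymp r^d$.

We work on this event. By induction, all denominators in (1) are $\asymp1$. Thus $w_i\asymp1/n$, and the second property holds for $\mu$ at every stage.

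Gaussian tails beyond distance $b$ are smaller than every power of $n$. When convenient, we therefore cut the kernels off smoothly between distances $b$ and $2b$. This perturbs the weights and the matrix by less than any power of $n$.

For $s_0\le r\le s$, substitute $y=\exp_x(r\xi)$ using a local orthonormal frame. Then

$$K_r(x,y)\,dy=\big(\pi^{-d/2}e^{-|\xi|^2}+O(re^{-|\xi|^2/2})\big)\,d\xi,\tag{4}$$

and the same error bound holds for every derivative in $x$. Set $\|f\|_{S,A}:=\sum_{i\le A}S^i\|\nabla^if\|_{L^1}$. From (4) and the fundamental theorem of calculus, for $r\le S\le1$,

$$\|K_r1-1\|_{C^A}\le C_Ar,\qquad\|f-K_rf\|_{S,A}\le C_A\frac rS\|f\|_{S,A+1}.\tag{5}$$

**Step 2: the weights form a quadrature rule.** Say that $\mu$ has *accuracy $E$ at scale $S$* if there are constants $A,C$ such that

$$\Big|\int f\,d\mu-\int f\Big|\le CE\|f\|_{S,A}\qquad\text{for all }f\in C_c^\infty(M(Cb)).$$

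Accuracy $E$ at one scale implies accuracy $E$ at all larger scales.

*Claim.* Let $s_0\le r\le S\le s$ and $s\le E=o(1)$. If $\mu$ has accuracy $E$ at scale $r$ and accuracy $E'$ at scale $S$, then $\mu':=\mu/K_r\mu$ has accuracy $E'r/S+E^2+s$ at scale $S$.

To see this, write $K_r\mu=1+e$. Testing with $r^i\nabla_x^iK_r(x,\cdot)$ gives $r^i|\nabla^ie|\le C_iE$ outside a layer. Let $f$ be supported outside a wider layer. Expand $(1+e)^{-1}=1-e+e^2/(1+e)$, and apply the accuracy at scale $r$ to $fe$ and to $fe^2/(1+e)$. This gives

$$\int f\,d\mu'=\int f\,d\mu-\int fe+O(E^2\|f\|_{r,A}).$$

By symmetry of the kernel, $\int fe=\int K_rf\,d\mu-\int f$. Hence

$$\int f\,d\mu'-\int f=\int(f-K_rf)\,d\mu+O(E^2\|f\|_{r,A}).$$

Apply the accuracy at scale $S$ to $f-K_rf$. Since $\int(f-K_rf)=\int f(1-K_r1)$, the claim follows from (5).

In the very first update, the denominator equals $p+O(R^{-1/4}+s)$ outside a layer. Afterwards each cell there has mass $1+O(R^{-1/4}+s)$ times its volume. The embedding $W^{d+1,1}\subset W^{1,\infty}$ on balls of radius $s_0$ then gives accuracy $E_0:=n^{-1/2^J}+s$ at scale $s_0$.

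Suppose the accuracy at scale $s_l$ is $E_l$. The claim with $S=r=s_l$ shows that this persists during stage $l$. The claim with $S=Rs_l$, used at least $2^J-1$ times, then gives accuracy $E_l^2+s$ at scale $s_{l+1}$, because $R^{-(2^J-1)}\le1/n\le s$. Each stage thus squares the error, down to the level $s$. As $E_0^{2^J}\le C(1/n+s)$, **the final measure has accuracy $s$ at scale $s$.**

**Step 3: eigenfunctions have little energy in layers.** Flow for a time $O(b)$ along a fixed smooth field that points uniformly into $M$. For any given $C_1$, this yields a $(1+Cb)$-bi-Lipschitz diffeomorphism $T$ of $\Sigma$ mapping the $C_1b$-neighbourhood of $M$ into $M(C_1b)$. The domain $M':=T(M)$ contains the complement of a layer, and $\lambda_i(M')=\lambda_i(M)+O(b)$.

Let $u_0,\dots,u_j$ be orthonormal eigenfunctions of $M$ for $\lambda_0,\dots,\lambda_j$. By (2), their Gram matrix on $M'$ is $I+O(b)$. Ky Fan's principle gives $\sum_i\int_{M'}|\nabla u_i|^2\ge\sum_i\lambda_i(M)-Cb$. Since $C_1$ is arbitrary, on every layer

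$$\int_{\rm layer}\sum_{i\le j}\big(|\nabla u_i|^2+u_i^2\big)\le Cb.\tag{6}$$

From now on, $C_1$ is fixed and large.

**Step 4: upper bound for the graph eigenvalue.** Let $v$ be a normalized linear combination of $u_0,\dots,u_j$, composed with $T$. For $x\in M$ set

$$G(x):=b^{-d}\int_{B(Tx,5b)}\sum_{i\le j}\big(|\nabla u_i|^2+u_i^2\big).$$

Interior elliptic estimates bound $v^2$ and $b^{2i-2}|\nabla^iv|^2$, $i\ge1$, by $C_iG(x)$ on $B(x,3b)$. By Fubini and (6), the integral of $G$ against $\mu$ or volume is $O(1)$ on $M$ and $O(b)$ on a layer.

With the truncated kernel, $\Psi(x,y):=2s^{-2}K_s(x,y)(v(x)-v(y))^2$ satisfies

$$s^i|\nabla_{x,y}^i\Psi|\le C_iG(x)\,s^{-d}e^{-|x-y|^2/(2s^2)}.$$

Take a cutoff $0\le\chi\le1$, varying at scale $b$, that vanishes on a wide enough layer and equals one outside a wider one. The part of $\mathcal E(v)$ weighted by $1-\chi(x)$ is $O(b)$. For the rest, apply Step 2 first in $y$ and then in $x$:

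$$\mathcal E(v)=\iint\chi(x)\Psi(x,y)\,dy\,dx+O(b).$$

Now $(v(\exp_xs\xi)-v(x))^2\le s^2\int_0^1dv(\xi_{\tau s})^2\,d\tau$, where $\xi_\tau$ denotes the geodesic flow. This flow preserves length and Liouville measure. By (4), the double integral is at most $(1+Cs)\int_M|\nabla v|^2\le\lambda_j(M)+Cb$.

Step 2 also gives $\int v^2d\mu\ge\int\chi v^2-Cs\ge1-Cb$. By min–max, $\lambda_j(L^w_{n,t})\le\lambda_j(M)+Cb$.

**Step 5: lower bound.** Put $\tilde K:=K_{s/\sqrt2}$. For $x\in M$, let $If(x)$ and $V(x)$ be the mean and variance of $f$ under the probability measure proportional to $\tilde K(x,\cdot)\mu$. For a unit tangent vector $e$ at $x$,

$$\partial_eIf(x)=4s^{-2}\operatorname{Cov}\big(f(y),\,e\cdot(y-x)\big).$$

On $M'$, Step 2 shows that $\tilde K\mu=1+O(s)$ and that $e\cdot(y-x)$ has second moment $(1+O(s))s^2/4$. On all of $M$, these quantities are $\asymp1$ and $O(s^2)$. The parallelogram identity gives

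$$\int_\Sigma\tilde K(x,y)\tilde K(x,y')\,dx=K_s(y,y')\int_\Sigma K_{s/2}\big(x,\tfrac{y+y'}2\big)\,dx\le(1+Cs)K_s(y,y').$$

For the inequality, project onto the tangent plane at a point of $\Sigma$ nearest to $(y+y')/2$. Write the variance as half the mean squared difference of two independent copies. Cauchy–Schwarz then yields

$$\int_{M'}|\nabla If|^2\le(1+Cs)\mathcal E(f),\qquad\int_M\big(|\nabla If|^2+s^{-2}V\big)\le C\mathcal E(f).\tag{7}$$

Let $f$ be a unit vector in the span of the first $j+1$ graph eigenvectors. By Step 4, $\mathcal E(f)\le C$, and so $\|If\|_{H^1(M)}\le C$. Since $I(f^2)=(If)^2+V$, (2) and (7) give

$$\int_{\rm layer}f^2\,d\mu\le C\int_{\rm wider\ layer}I(f^2)\le Cb.$$

For $y$ outside a wide layer, $\int_{M'}\tilde K(x,y)/\tilde K\mu(x)\,dx\ge1-Cs$. Therefore $\int_{M'}(If)^2\ge1-Cb$. Min–max and (7) give $\lambda_j(M')\le\lambda_j(L^w_{n,t})+Cb$, which proves Theorem 3.1. ■

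### 4.3 Interactions between small bumps

The proof of Theorem 3.2 rests on an interaction among $k$ disjoint bumps of the border, for every $k$. The eigenvalue responds to this interaction, while a sparse sample carries almost no information about it.

**Lemma 4.3.** *Let $0<\eta<1$. The map $\Lambda$ is $C^\infty$ on $\{\gamma\in C^{1,\eta}:\|\gamma\|_\infty<2a\}$. Uniformly on compact subsets of this set,*

$$|D^k\Lambda(\gamma)[f_1,\dots,f_k]|\le C_k\|f_1\|_{L^1}\prod_{i\ge2}\|f_i\|_{C^{1,\eta}}.\tag{8}$$

**Proof** Pull the problem back to $M_0$ by $(x,z)\mapsto(x,z+\chi(z)\gamma(x))$. The resulting metric depends smoothly on $\gamma$ as an element of $C^{0,\eta}$.

Let $Y$ be the space of functionals $\varphi\mapsto\int_{M_0}(F\cdot\nabla\varphi+f\varphi)$ with $F,f\in C^{0,\eta}(\overline{M_0})$, with the quotient norm. Schauder theory for the conormal problem says that, for a $C^{0,\eta}$ metric, the weak Neumann operator $1-\Delta$ is an isomorphism $C^{1,\eta}(\overline{M_0})\to Y$ (Troianiello, 1987, Chapter 3). Since the eigenvalue is simple, the Fredholm alternative and the implicit function theorem apply. The normalized, pulled-back eigenpair is therefore a smooth function of $\gamma$ with values in $\mathbb R\times C^{1,\eta}$.

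Hadamard's formula (Henry, 2005) reads

$$D\Lambda(\gamma)[f]=\int_\Gamma fH(\gamma)\,dx,\qquad H(\gamma):=\big(|\nabla u_\gamma|^2-\Lambda(\gamma)u_\gamma^2\big)\big|_{z=\gamma(x)}.\tag{9}$$

It extends from smooth $\gamma,f$ by approximation in $C^{1,\eta/2}$. The map $H$ is smooth with values in $C^0(\Gamma)$. Differentiating (9) gives (8). ■

By (A), there is $x_*\in\Gamma$ with $\nabla u(x_*)\ne0$. Choose a chart of $\Gamma$ in which the metric at $x_*$ is Euclidean and $\nabla u(x_*)$ is a positive multiple of $e_1$.

**Lemma 4.4.** *For every $k\ge2$ there are nonnegative $\phi_i\in C_c^\infty(B(ie_1,\frac14))$, $1\le i\le k$, on $\mathbb R^m$ with the following property. For all $x_0$ near $x_*$ and all small $h$, the functions $\phi_i^h(x):=h\phi_i((x-x_0)/h)$ satisfy*

$$D^k\Lambda(0)[\phi^h_1,\dots,\phi^h_k]\ge ch^d.$$

**Proof** It suffices to show that $h^{-d}$ times the left side has a positive limit as $h\to0$ and $x_0\to x_*$.

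Take $\gamma=\sum t_i\phi_i^h$. Its eigenfunction is smooth in $(t_i)$ and in space, up to the moving border. For $S\subset\{1,\dots,k\}$, a subscript $S$ denotes the derivative $\prod_{i\in S}\partial_{t_i}$ at $0$, taken at a fixed point of space. Because the supports are disjoint, differentiating the weak eigenvalue equation gives, for smooth $\varphi$,

$$\int_{M_0}\big(\nabla u_S\cdot\nabla\varphi-(\lambda u)_S\varphi\big)=-\sum_{i\in S}\int_\Gamma\phi_i^h\big(\nabla u_{S\setminus i}\cdot\nabla\varphi-(\lambda u)_{S\setminus i}\varphi\big).\tag{10}$$

In particular, $\partial_zu_S=0$ on the support of $\phi_l^h$ for $l\notin S$. Only tangential derivatives of $\varphi$ thus occur on the right.

On the half-space $\{z<0\}$, put $U_\emptyset(\xi):=\nabla u(x_*)\cdot\xi$. For $S\ne\emptyset$, let $U_S$ be the harmonic function of finite energy with

$$\partial_zU_S=\sum_{i\in S}\operatorname{div}_{\mathbb R^m}(\phi_i\nabla U_{S\setminus i})\quad\text{on }\{z=0\}.$$

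It is unique up to a constant. We show by induction on $|S|\ge1$ that

$$\lambda_S=O(h^d),\qquad\|u_S\|_{H^1}=O(h^{d/2}),\qquad(u_S,\nabla u_S)(x_0+h\,\cdot)\to(0,\nabla U_S),\tag{11}$$

with convergence in $C^\infty_{\rm loc}$ of the closed half-space.

For $i\in S$, (9) gives

$$\lambda_S=\int_\Gamma\phi_i^h\,(|\nabla u|^2-\lambda u^2)_{S\setminus i},\tag{12}$$

which is $O(h^d)$ by induction.

After integration by parts on $\Gamma$, the gradient terms on the right of (10) become $\int_\Gamma\psi\varphi$. Here $\psi$ is bounded, has mean zero, and is supported in a ball of radius $Ch$. By the scaled trace and Poincaré inequalities, this integral is at most $Ch^{d/2}\|\nabla\varphi\|_{L^2}$. The other boundary terms, and the terms $\lambda_Au_{S\setminus A}$ with $A\ne\emptyset$, have smaller norm in the dual of $H^1$. Differentiating the normalization gives $\int uu_S=O(h^d)$. Simplicity of $\lambda$ now yields the $H^1$ bound.

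Let $c_h$ be the mean of $u_S$ on the half-ball of radius $h$ about $x_0$. Sobolev's inequality gives $|c_h|\le Ch^{d/2-d/q}\to0$ for some $q>2$. The functions $h^{-1}(u_S(x_0+h\,\cdot)-c_h)$ have bounded energy. By (10) and induction, they solve Neumann problems whose coefficients and data converge in $C^\infty_{\rm loc}$ to those defining $U_S$. Elliptic regularity and uniqueness complete the proof of (11).

From (11) and (12),

$$h^{-d}\lambda_{\{1,\dots,k\}}\longrightarrow\int_{\mathbb R^m}\phi_1\sum_{A\sqcup A'=\{2,\dots,k\}}\nabla U_A\cdot\nabla U_{A'}.\tag{13}$$

Let $\Phi$ be the fundamental solution of $-\Delta$ in $\mathbb R^d$. Away from the supports of the $\phi_i$ with $i\in S$, the Neumann Green function of the half-space gives

$$\nabla U_S(\xi)=2\sum_{i\in S}\int_{\mathbb R^m}\phi_i(y)\,\nabla^2\Phi(\xi-y)\,\nabla U_{S\setminus i}(y)\,dy.$$

For $r\ne0$, the vector $\nabla^2\Phi(re_1)e_1$ is a positive multiple of $e_1$. Let each $\phi_i$ have integral one and let its support shrink to $ie_1$. By induction, for $l\notin S$, $\nabla U_S$ tends uniformly on $\operatorname{supp}\phi_l$ to a positive multiple of $e_1$. For small enough supports, every term in (13) is therefore positive. ■

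**Proposition 4.5.** *Let $1<\beta<2$, and let $k\ge3$ be an integer with $(k-1)(\beta-1)<m/2$. Every estimator errs by at least*

$$c\,n^{-\frac{1+k(\beta-1)}{\beta+m-3m/k}}$$

*with probability at least $1/5$ for some smooth $\gamma\in\mathcal B_\beta$ whose Lipschitz norm is $o(1)$.*

**Proof** Define $h$ by $nh^{\beta+m}=h^{3m/k}$, and put $\tau:=c_0h^{\beta-1}$. Place $B\asymp h^{-m}$ disjoint copies of the configuration of Lemma 4.4 near $x_*$. In each copy set $\gamma=-\tau\sum_i\omega_i\phi_i^h$. For small $c_0$, $\gamma\in\mathcal B_\beta$.

Let $\pi_0$ and $\pi_1$ be uniform on the vectors in $\{0,1\}^k$ of even and odd weight. Their marginals on fewer than $k$ coordinates agree. By (3) we may take $\kappa=Ch^{3m/k}$, and then $B\kappa^{k/2}\to0$.

Switch the blocks from $\pi_0$ to $\pi_1$ one at a time. Conditionally on the other blocks, each switch lowers the mean of $\Lambda$ by

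$$2^{1-k}\sum_{\omega\in\{0,1\}^k}(-1)^{|\omega|}\Lambda(\gamma_\omega)=2^{1-k}\tau^k\int_{[0,1]^k}D^k\Lambda(\gamma_\omega)[\phi_1^h,\dots,\phi_k^h]\,d\omega.$$

Choose $\eta<(\beta-1)/k$. By (8) at order $k+1$, replacing $\gamma_\omega$ by $0$ changes the integrand by at most $Ch^d\tau h^{-k\eta}=o(h^d)$. Lemma 4.4 then gives

$$\mathbb E_{\Pi_0}\Lambda-\mathbb E_{\Pi_1}\Lambda\ge cB\tau^kh^d\ge c\tau^kh.$$

By (8) at order one, changing a block changes $\Lambda$ by at most $C\tau h^d$. The Efron–Stein inequality bounds the standard deviation of $\Lambda$ under either prior by $C\tau h^{1+m/2}$. This is $o(\tau^kh)$ by the assumption on $k$. Lemma 4.2 applies with $\Delta\asymp h^{1+k(\beta-1)}$. ■

**Proof of Theorem 3.2** Take $\beta=1+k^{-2}$ in Proposition 4.5. The exponent tends to $1/d$ as $k\to\infty$, which proves the first assertion.

For the second, let $\mathcal U\subset\mathcal B_1$ be a small open ball about $0$ in the space of continuously differentiable functions. The pulled-back eigenfunction is continuous in $\gamma\in\mathcal U$ with values in $H^1$, and so is its trace in $L^2(\Gamma)$. Hence (A) holds for every smooth $M_\gamma$ with $\gamma\in\mathcal U$.

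Truncating the estimators to the range of $\Lambda$ reduces their risks and makes these continuous in $\gamma$. The sets

$$\{\gamma\in\mathcal U:\ \mathbb E_\gamma|\hat\lambda_n-\Lambda(\gamma)|\le l\,n^{-1/d-1/l}\text{ for all }n\},\qquad l=1,2,\dots,$$

are thus closed in $\mathcal U$. If one had interior, that interior would contain a smooth $\gamma_0$. Proposition 4.5 with reference domain $M_{\gamma_0}$ excludes this, since its examples converge to $M_{\gamma_0}$ in $C^1$. Baire's theorem finishes the proof. ■

### 4.4 Hölder borders

We first recall how the border itself is estimated. Put $h_0:=(\log n/n)^{1/(\beta+m)}$ and $\delta_0:=h_0^\beta$.

**Lemma 4.6.** *For every $\beta>0$ there is an estimator $\hat\gamma\in\mathcal B_\beta$ with $\|\hat\gamma-\gamma\|_\infty\le C\delta_0$ with probability at least $1-n^{-2}$, uniformly on $\mathcal B_\beta$.*

**Proof** Cover $\Gamma$ by $O(h_0^{-m})$ balls of radius $c_0h_0$. Call $\gamma'\in\mathcal B_\beta$ *compatible* if the sample lies in $\overline{M_{\gamma'}}$ and, over each ball, some sample point satisfies $z_i\ge\gamma'(x_i)-A\delta_0$. For $A=A(c_0)$ large, the true $\gamma$ is compatible with the stated probability. Let $\hat\gamma$ be a measurable choice of compatible function, or $0$ if there is none.

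In each ball, $f=\hat\gamma-\gamma$ takes a value at most $A\delta_0$ and a value at least $-A\delta_0$. Thus $|f|\le A\delta_0$ somewhere in the ball. For $\beta\le1$ this suffices. For $\beta>1$, combine $\|f\|_\infty\le A\delta_0+2c_0h_0\|\nabla f\|_\infty$ with the interpolation inequality $h_0\|\nabla f\|_\infty\le C(\|f\|_\infty+\delta_0)$, and take $c_0$ small. ■

By Lemma 4.1, the estimator $\Lambda(\hat\gamma)$ gives the upper bound in Theorem 3.3. For the lower bound we build thin walls pierced by corridors. Under one prior every corridor is blocked, and under the other almost all are open.

**Step 1: two laws on bits.** Put $\theta:=(1-\beta)/2$ and fix an integer $k>4m/\theta$. For a large integer $T$, consider the divided difference at the nodes $0,1,T,2T,\dots,(k-1)T$. It annihilates polynomials of degree less than $k$. Its coefficients at $0$ and $1$ have opposite signs and size $\asymp T^{1-k}$, while the others are $O(T^{-k})$.

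Normalizing its positive and negative parts gives two laws on $\{0,\dots,q\}$, $q:=(k-1)T$, with equal moments of order less than $k$. Draw a number from one of them, and then a uniform vector in $\{0,1\}^q$ of that weight. Given the weight, $\mathbb E\prod_{i\in S}\omega_i$ is a polynomial in it of degree $|S|$. For any $\eta\in(0,\frac14)$, a large $T$ thus yields laws satisfying the moment condition of Lemma 4.2 with

$$\pi_0(\omega=0)\ge1-\eta,\qquad\pi_1(\omega=0)=0.$$

The constants in Steps 3 and 4 will not depend on $\eta$.

**Step 2: the domains.** By (A), there is a volume-preserving chart $x=(x_1,x')$ of $\Gamma$, containing the closure of a cube $U=(0,\ell)^m$, in which the field $F:=\nabla u$ has $F^1\ge c$. Also $\operatorname{div}F=-\lambda u$ and $F^z=O(|z|)$. Define parameters by

$$\delta=c_0h^\beta,\qquad\nu\delta(4h)^m=\tfrac\theta2\log(1/h),\qquad Q=\lfloor h^{-\theta}\rfloor,\qquad W=4hqQ.$$

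Then $\delta\asymp\delta_0$ and $W=o(\delta)$.

Let $U'=[0,\ell']^{m-1}$, where $\ell'$ is the least multiple of $W$ exceeding $\ell$. When $d=2$, $U'$ is a point. We use the following objects.

- The *walls* are the sets $[\xi,\xi+W]\times U'$ with $\xi\in\delta\mathbb Z\cap(0,\ell)$.
- Dividing $U'$ into cubes $P$ of side $4h$ divides each wall into *corridors* $[\xi,\xi+W]\times P$.
- A corridor is a row of $qQ$ cubes of side $4h$, grouped into $q$ consecutive *sections* of $Q$ cubes.
- The middle cross-section $\{x_1=\text{const}\}$ of each such cube is a *door*.

Each corridor is a block. If $\omega_i=1$, shut one uniformly chosen door in section $i$. Let $Z$ be the union of the shut doors and of all lateral faces $[\xi,\xi+W]\times\partial P$. There are no lateral faces when $d=2$. Set

$$\gamma(x):=-\delta\big(1-\operatorname{dist}_\infty(x,Z)/h\big)_+.$$

This function is piecewise affine, and it belongs to $\mathcal B_\beta$ if $c_0$ is small.

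The edge of a door lies in the lateral faces. Shutting it therefore changes $\gamma$ only in its own cube, and removes volume at most $\delta(4h)^m$. So $\zeta_i$ is an average of $Q$ independent variables of the form (3), and we may take $\kappa=h^{-\theta/2}/Q\le2h^{\theta/2}$. There are $O(h^{-m})$ corridors. By the choice of $k$, the first condition of Lemma 4.2 holds.

Call the $h$-neighbourhood of a wall, multiplied by $[-\delta,0]$, a *slab*. The union $\mathcal S$ of the slabs has volume $O(W)$, and $M_0\setminus\mathcal S\subset M_\gamma\subset M_0$. Define

$$\mathcal Q(v,v'):=\int_{M_\gamma}(\nabla v\cdot\nabla v'-\lambda vv').$$

For orthonormal eigenfunctions $u_0,\dots,u_j=u$ of $M_0$,

$$\mathcal Q(u_i,u_l)=(\lambda_i(M_0)-\lambda)\mathbf 1_{i=l}+O(W).\tag{14}$$

**Step 3: blocked walls lower the eigenvalue.** Under $\Pi_1$, every corridor has a shut door. For $x\in U\setminus Z$, let $N(x)$ count the walls whose first shut door on the line $\mathbb R\times\{x'\}$ lies to the left of $x$. This function is locally constant off $Z$, and $|x_1-\delta N(x)|\le C\delta$.

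Fix a nonzero $0\le\chi\in C_c^\infty(U)$, and put

$$v:=\chi(x)\,(1+z/\delta)_+\,\big(x_1-\delta N(x)\big).$$

Its jumps lie outside $M_\gamma$, so $v\in H^1(M_\gamma)$. It satisfies $|v|\le C\delta$ and $|\nabla v|\le C$, and its support has volume $O(\delta)$. Since $F^z=O(\delta)$ there,

$$\mathcal Q(u,v)=\int_{M_\gamma}\chi\,(1+z/\delta)_+F^1+O(\delta^2)\ge c\delta,\qquad|\mathcal Q(u_i,v)|+|\mathcal Q(v,v)|\le C\delta.$$

Consider the matrix of $\mathcal Q$ on $u_0,\dots,u_{j-1},u-c'v$, with $c'>0$ small and fixed. By (14), its first $j\times j$ block is at most $-cI$, its last diagonal entry is at most $-c\delta$, and the remaining entries are $O(\delta)$. The matrix is thus at most $-c\delta I$. By min–max,

$$\Lambda(\gamma)\le\lambda-c_1\delta\qquad\Pi_1\text{-almost surely}.\tag{15}$$

**Step 4: open walls barely change it.** Divide $U'$ into *panels*, cubes of side $W$. Call a wall *good* if, over every panel, at least half of its corridors have no shut door.

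Under $\Pi_0$, a wall is bad with probability at most $\eta$. For $d=2$ this is the definition of $\pi_0$. For $d\ge3$ it follows from Hoeffding's inequality and a union bound, since a panel has at least $Q$ corridors. With probability at least $3/4$, the proportion of bad walls is then at most $4\eta$. On this event we claim that

$$|\mathcal Q(u,v)|\le C(W+\eta\delta)^{1/2}\|v\|_{H^1(M_\gamma)}\qquad\text{for all }v\in H^1(M_\gamma).\tag{16}$$

Normalize $\|v\|_{H^1}=1$. The integral over $M_\gamma\cap\mathcal S$ is $O(\sqrt W)$. By the divergence theorem, the rest is the flux of $vF$ through the faces of the slabs.

The bottom faces contribute $O(\delta)$, by the bound on $F^z$ and the trace inequality on $\{z=-\delta\}$. For $d\ge3$, the side faces have total area $O(W)$ and lie in $2(m-1)$ hyperplanes. The trace inequality from outside bounds their contribution by $C\sqrt W$.

It remains to bound the sum over the slabs of $\int|V^+-V^-|$, where $V:=vF^1$ and $V^\pm$ are its traces on the right and left faces. Let $G$ be a box in the variables $(x',z)$ with sides $\asymp r$. Attach boxes $G^\pm$ with base $G$ and thickness $\asymp r$ to the two sides of the slab. Suppose that, for a subset $G'$ occupying a fixed proportion of $G$, the segments in direction $e_1$ from $G^-$ to $G^+$ lie in $M_\gamma$. Then

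$$\int_G|V^+-V^-|\le C\int_{G^+\cup G^-\cup\,\text{segments}}|\nabla V|.\tag{17}$$

Indeed, the scale-invariant trace inequality gives $\int_G|V^\pm-c^\pm|\le C\int_{G^\pm}|\nabla V|$, where $c^\pm$ are the means on $G^\pm$. Integration along the segments then controls $|G'||c^+-c^-|$.

For a good wall, tile the face by boxes with $r=W$, each containing a panel times an interval. Use the segments along the central parts, of width $2h$, of the open corridors. For a bad wall, take $r=\delta$, let $z$ range over $(-2\delta,0)$, and use the segments passing below the slab. The regions in (17) have bounded overlap and total volume at most $C(W+\eta\delta)$. Cauchy–Schwarz proves (16).

Now expand $u=\sum_i\alpha_iv_i$ in orthonormal eigenfunctions of $M_\gamma$, with eigenvalues $\mu_i$. By Lemma 4.1 and simplicity, $|\mu_i-\lambda|\ge c(1+\mu_i)$ for $i\ne j$. Testing (16) with $\sum_{i\ne j}\operatorname{sgn}(\mu_i-\lambda)\alpha_iv_i$ gives

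$$\sum_{i\ne j}|\mu_i-\lambda|\,\alpha_i^2\le C(W+\eta\delta).$$

In particular $\alpha_j^2\to1$. By (14), $\sum_i(\mu_i-\lambda)\alpha_i^2=O(W)$. Hence $|\Lambda(\gamma)-\lambda|\le C(W+\eta\delta)$.

Choose $\eta$ so that this bound is at most $c_1\delta/2$ for large $n$. Together with (15), this gives the second condition of Lemma 4.2 with $\Delta=c_1\delta/4\asymp\delta_0$. Theorem 3.3 follows. ■

### 4.5 Beyond Lipschitz regularity

We prove Theorem 3.4 by estimating the terms of a Taylor expansion of $\Lambda$. Put $N_0:=1/h_0$ and $\sigma:=N_0^{-\beta-m/2}$, so that $\sigma^2=\delta_0\log n/n$. Fix an integer $k_*$, independent of $n$, with $N_0^{-k_*(\beta-1)/2}\le1/n$. Let $0<\eta<\min(\beta-1,1)/4$. Split the sample into $k_*+1$ batches of equal size $n'\asymp n$.

**Preliminary estimates.** Apply Lemma 4.6 to the first batch and shift the result downwards. This gives $\hat\gamma$, bounded in $C^\beta$, with $0\le\gamma-\hat\gamma\le C\delta_0$. Counting points in $M_{-a}$ estimates $V:=\mathrm{vol}(M_\gamma)$ by some $\hat V$ with relative error $C\sqrt{\log n/n}$. These bounds fail with probability $O(n^{-2})$, which is harmless once the final estimator is truncated to a bounded interval. We condition on a first batch for which they hold.

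For each remaining batch $l$, define a random measure on $\Gamma$ by

$$\xi_l:=\frac{\hat V}{n'}\sum_{i\in\text{batch }l}\mathbf 1_{\{X_i\notin M_{\hat\gamma}\}}\,\delta_{x_i}.$$

These measures are independent. Their mean has density $g:=(\hat V/V)(\gamma-\hat\gamma)$, and $\operatorname{Var}\xi_l(\varphi)\le C\sigma^2\|\varphi\|_{L^2}^2$.

Let $S_N$ be smoothing at scale $1/N$, built from a partition of unity and a smooth compactly supported kernel of order greater than $\beta$. For $N=2^iN_0\le2n$, put $P_{N_0}:=S_{N_0}$ and $P_N:=S_N-S_{N/2}$ when $i\ge1$. Since $\|g\|_\infty\le CN_0^{-\beta}$ and $\|g\|_{C^\beta}\le C$,

$$\|P_Ng\|_{C^\alpha}\le CN^{\alpha-\beta}\qquad(0\le\alpha<\beta).\tag{18}$$

The function $\bar g:=\sum_NP_Ng$ satisfies $\|\hat\gamma+\bar g-\gamma\|_\infty\le C\sigma$ and $\|\bar g\|_{C^{1,2\eta}}\le CN_0^{-(\beta-1)/2}$. Lemmas 4.1 and 4.3 therefore give

$$\Lambda(\gamma)=\Lambda(\hat\gamma)+\sum_{k=1}^{k_*}\frac1{k!}\sum_{N_1,\dots,N_k}D^k\Lambda(\hat\gamma)[P_{N_1}g,\dots,P_{N_k}g]+O(\sigma).\tag{19}$$

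**One term of the expansion.** By symmetry assume $N_1\ge\dots\ge N_k$. For $k\ge2$, let $N$ be the geometric mean of $N_2,\dots,N_k$. By (8) and (18), the term has size at most

$$Cn^{k\eta}N_1^{-\beta}\prod_{l\ge2}N_l^{1-\beta}\le Cn^{k\eta}N^{-1-k(\beta-1)}.\tag{20}$$

Replacing $P_{N_l}g$ by $Y_l:=P_{N_l}\xi_l$ gives an unbiased estimator of it. We claim that its standard deviation is at most

$$Cn^{2k\eta}\,\sigma\prod_{l\ge2}\big(\sigma N_l^{1+m/2}\big).\tag{21}$$

The variance of a multilinear form in independent arguments depends only on their means and covariances. We may thus assume that $Y_l=P_{N_l}g+G_l$, with independent centred Gaussian fields $G_l$. The derivatives of order $i$ of $G_l$ have pointwise variance at most $C\sigma^2N_l^{m+2i}$. Gaussian moment bounds and Sobolev embedding with a large exponent give

$$\big(\mathbb E\|Y_l\|^2_{C^{1,\eta}}\big)^{1/2}\le Cn^{2\eta}\sigma N_l^{1+m/2}.$$

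Here the mean is covered by (18) and $N_l^{1-\beta}\le\sigma N_l^{1+m/2}$.

Write the error as the telescoping sum

$$\sum_{i=1}^kD^k\Lambda(\hat\gamma)[P_{N_1}g,\dots,P_{N_{i-1}}g,\,G_i,\,Y_{i+1},\dots,Y_k].$$

In the $i$th summand, condition on the other arguments and use (8) with $G_i$ in the $L^1$ position. The summand is the integral of $G_i$ against a bounded function. Its conditional standard deviation is thus at most $C\sigma$ times the product of the other $C^{1,\eta}$ norms. For $l<i$, use $N_l^{1-\beta}\le N_{l+1}^{1-\beta}\le\sigma N_{l+1}^{1+m/2}$. This proves (21).

**The estimator.** In (19), estimate all terms with $k=1$, and those with $k\ge2$ and $N\le N_0^{\alpha_k}$. Discard the others. By (20) and (21), each term contributes an error of at most

$$Cn^{2k_*\eta}N_0^{-(1+k(\beta-1))\alpha_k}.$$

There are $O(\log^{k_*}n)$ terms and $\eta$ is arbitrary. Hence $\mathcal R_n(\beta)\le n^{-r(\beta)+o(1)}$.

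The minimum defining $r(\beta)$ is attained and every $\alpha_k>1$, so $r(\beta)>\beta/(\beta+m)$. Furthermore,

$$(1+k(\beta-1))\alpha_k\ge1+k(\beta-1)+\frac m{k(2\beta+m)}\ge1+2\sqrt{\frac{m(\beta-1)}{2\beta+m}},$$

which gives the upper bound near $\beta=1$. The lower bound is Proposition 4.5 with $k=\lceil(\beta-1)^{-1/2}\rceil$. ■

## 5. Earlier Work and Outlook

On closed manifolds, spectral consistency goes back to Belkin and Niyogi (2006). Minimax results for weighted Laplacians were obtained there by García Trillos, Li and Venkatraman (2025) and by Chaubet and Divol (2025). The latter list bounded domains, and the optimality of graph Laplacians for eigenvalues, among their open questions. In those works the difficulty comes from the density, whereas here it comes from the border.

For smooth boundaries, Peoples and Harlim (2026, arXiv version) obtain the eigenvalue rate $(\log n/n)^{1/(2d+6)}$. Lu (2019) and Audet-Beaumont (2026) study deterministic discretizations. García Trillos and Slepčev (2018) prove consistency without a rate on Euclidean Lipschitz domains, and Michel (2021) analyses a continuum Metropolis operator on domains with cusps. On the statistical side, Aamari, Aaron and Levrard (2023) estimate smooth manifolds with boundary, and Reiß and Wahl (2019) treat integral functionals of a support boundary. We know of no earlier minimax rate for eigenvalues under Lipschitz or rougher borders.

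Several ingredients have predecessors. One update (1) is the normalization of Coifman and Lafon (2006), and its iteration at a fixed scale is the density compensation method of Pipe and Menon (1999). Steps 4 and 5 of Section 4.2 follow the min–max comparison of Burago, Ivanov and Kurylev (2014). Lemma 4.1 adapts Burenkov and Davies (2002), and Lemma 4.6 is classical support estimation. Moment-matching priors for functionals appear in Lepski, Nemirovski and Spokoiny (1999). Laws on bits that share low-order marginals but are distinguished by OR are studied by Bogdanov et al. (2016). The transparency of a perforated wall is the Neumann sieve effect (Murat, 1985). Estimating Taylor terms around a pilot estimator follows Birgé and Massart (1995) and, for eigenvalues, Chaubet and Divol (2025).

The following questions are not settled here:

- removing the factors $n^{\pm\varepsilon}$ in the Lipschitz case;
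- finding the exact exponent just above $\beta=1$;
- attaining the rate of Theorem 3.3 with a graph Laplacian and without a known collar;
- determining the rate for borders with a bounded number of smooth faces, to which our lower bounds do not apply.
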